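# A Short Proof of the Exact Penalty Theorem for an Inner Approximation Method in Reverse Convex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of a convex function with compact level sets over a closed convex set $Y$ from which the interior of a compact convex set $X$ has been removed. Under Slater conditions for $X$ and $Y$ and a regularity condition on the boundary of $X$, Yamada, Tanino and Inuiguchi showed that the $\ell_1$ penalty in their inner approximation algorithm becomes exact after finitely many iterations. We give a short, self-contained proof, whose main step is one convex combination with a strictly feasible point. It needs no differentiability, and it gives an exact penalty parameter that depends only on the problem.

**Keywords:** Global Optimization, Reverse Convex Programming, Inner Approximation, Exact Penalty, Slater Condition

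## 1 Introduction

The problem treated here is to minimize a convex function $f$ over $Y\setminus\operatorname{int}X$, where $Y$ is closed and convex and $X$ is compact and convex. For a polytope $X$, it splits into finitely many convex problems, one for each facet (Horst and Tuy [4]). For general $X$, Yamada, Tanino and Inuiguchi [8] approximate $X$ from inside by polytopes and replace the convex problems by unconstrained penalty problems. The penalty parameter is raised whenever the computed point is infeasible for its convex problem. In [9, Theorem 5.2], the same authors show that, for the $\ell_1$ penalty and under assumptions (A1)–(A5) of Section 2, this happens only finitely often. Their proof, the only one known to us, takes eight lemmas. It uses quasi-conjugate duality, the convergence theorem for the algorithm, upper semicontinuity of two point-to-set maps, a uniform bound on Lagrange multipliers, and the exact penalty theorem of convex programming.

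We prove the theorem without these tools. An infeasible minimizer of the penalty function is moved toward a strictly feasible point, by a step proportional to its constraint violation. Comparing the two objective values then bounds the penalty parameter. Under the same assumptions, the argument gives a threshold common to all runs of the algorithm, and the multiplier bound [9, Theorem 5.1] follows as a corollary.

The ingredients are classical. The step toward a strictly feasible point underlies the exact penalty parameter of Zangwill [10] for a single convex program and the error bound of Robinson [6]. Lemma 3.2 is the cutting plane argument of Kelley [5], applied to polar sets. Lemma 3.1 is contained in inequality (9) of [9], and Lemma 4.1 corresponds to the last step of [9, Lemma 5.1]; both are proved again here. For other algorithms, Dolgopolik [2] and Bigi and Tomassini [1] also bound penalty parameters by contradicting a constraint qualification at a limit point. Our contribution is to isolate a statement, Theorem 4.1, that does not involve the algorithm and that these simple devices suffice to prove.

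Section 2 states the problem and the assumptions. Section 3 describes the algorithm and proves two of its properties. Section 4 proves the exact penalty theorem.

We write $\operatorname{int}$, $\operatorname{bd}$ and $\operatorname{co}$ for interior, boundary and convex hull, and $V(S)$ for the vertex set of a polytope $S$. The polar of $C\subset R^n$ is $C^\circ=\{u:\langle u,x\rangle\le1\ \ \forall x\in C\}$, and $d(u,C)$ is the distance from $u$ to $C$. The symbol $\partial$ denotes the subdifferential, and $a^+=\max\{0,a\}$.

## 2 The Reverse Convex Programming Problem

Let $f:R^n\to R$ be convex, let $X\subset R^n$ be compact and convex, and let $Y\subset R^n$ be closed and convex. The problem is

$$
(RCP)\quad\begin{cases}\text{minimize} & f(x),\\ \text{subject to} & x\in Y\setminus\operatorname{int}X.\end{cases}
$$

The following assumptions are in force throughout.

**(A1)** $Y\setminus\operatorname{int}X\neq\emptyset$.

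**(A2)** Some level set $\{x:f(x)\le\alpha\}$ is nonempty and compact.

**(A3)** $X=\{x:p(x)\le0\}$ and $Y=\{x:r(x)\le0\}$, where $r=\max\{r_1,\dots,r_m\}$ and $p,r_1,\dots,r_m:R^n\to R$ are convex. Some point $x_Y$ satisfies $r(x_Y)<0$.

**(A4)** $p(0)<0$.

**(A5)** For every $x\in(\operatorname{bd}X)\cap Y$ and $w\in\partial p(x)$, some $y\in\operatorname{int}Y$ satisfies $\langle w,y-x\rangle\ge0$.

These are the assumptions of [9], except that we do not require the origin to minimize $f$ over $Y$. By (A4), $0\in\operatorname{int}X$, so $X^\circ$ is compact.

Besides the continuity of finite convex functions, the proof of the main theorem uses three facts from Rockafellar [7].

**(F1)** If one level set of a finite convex function on $R^n$ is nonempty and bounded, then all its level sets are bounded [7, Corollary 8.7.1].

**(F2)** If $S$ is a polytope with $0\in\operatorname{int}S$, then $S^\circ$ is a polytope and $S=\{x:\langle v,x\rangle\le1\ \ \forall v\in V(S^\circ)\}$ [7, Sections 14 and 19].

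**(F3)** If $p(x)=0>\inf p$, then every normal vector to $X$ at $x$ has the form $\lambda w$ with $\lambda\ge0$ and $w\in\partial p(x)$ [7, Corollary 23.7.1].

By (F1), all level sets of $f$ and of $p$ are compact. In particular, the numbers

$$
f_0=\min\{f(x):x\in R^n\},\qquad f^*=\min\{f(x):x\in Y\setminus\operatorname{int}X\}
$$

are finite and attained.

## 3 The Inner Approximation Method with Penalty Functions

### 3.1 The Subproblems

For $v\in R^n$ and $\mu>0$, put

$$
h(x,v)=1-\langle v,x\rangle,\qquad \theta_v(x)=\sum_{j=1}^m r_j(x)^++h(x,v)^+ .
$$

This is the penalty function of [9] with exponent $s=1$, the case to which the exact penalty theorem refers. The constrained subproblem and its penalized form are

$$
(SP(v))\quad\begin{cases}\text{minimize} & f(x),\\ \text{subject to} & x\in Y,\ \ \langle v,x\rangle\ge1,\end{cases}
$$

$$
(SP1(v,\mu))\quad\begin{cases}\text{minimize} & F_{v,\mu}(x)=f(x)+\mu\theta_v(x),\\ \text{subject to} & x\in R^n.\end{cases}
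$$

Their optimal values are written $\min(SP(v))$ and $\min(SP1(v,\mu))$, the former being $+\infty$ if $(SP(v))$ is infeasible. Since $F_{v,\mu}$ is continuous and $F_{v,\mu}\ge f$, problem $(SP1(v,\mu))$ always has an optimal solution.

The feasible set of $(SP(v))$ is $\{x:\theta_v(x)=0\}$, and $F_{v,\mu}=f$ on it. Hence a minimizer of $F_{v,\mu}$ with $\theta_v=0$ solves $(SP(v))$. If every minimizer has $\theta_v=0$, then the two problems have the same optimal solutions.

### 3.2 The Algorithm

The method of [8, 9] can be stated as follows.

**Algorithm IA-P**

**Initialization.** Fix $\mu_1>0$, $B>1$ and a finite set $V_1\subset X$ such that $S_1=\operatorname{co}V_1$ has the origin in its interior. Put $k=1$.

**Step 1.** Let $v^k$ minimize $\min(SP1(v,\mu_k))$ over $v\in V(S_k^\circ)$, and let $x(k)$ be an optimal solution of $(SP1(v^k,\mu_k))$.

**Step 2.**

a. Stop if $p(x(k))\ge0$ and $r(x(k))\le0$.

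b. Otherwise let $z^k$ minimize $\phi(x;v^k)=\max\{p(x),h(x,v^k)\}$ over $R^n$, and let $\omega_k$ be the minimum value. Put

$$
V_{k+1}=\begin{cases}V_k\cup\{z^k\}&\text{if }\omega_k<0,\\ V_k&\text{otherwise,}\end{cases}
\qquad
\mu_{k+1}=\begin{cases}B\mu_k&\text{if }\theta_{v^k}(x(k))>0,\\ \mu_k&\text{otherwise.}\end{cases}
$$

Put $S_{k+1}=\operatorname{co}V_{k+1}$, increase $k$ by one, and go to Step 1.

(In [9] the test for $\mu_{k+1}$ is printed with $\phi_{v_k}$. The proof of Theorem 5.2 there shows that $\theta_{v^k}$ is meant.)

The point $z^k$ exists because $\phi(\cdot\,;v^k)\ge p$, and it lies in $X$ when $\omega_k<0$. Thus $S_1\subset S_2\subset\cdots\subset X$. The next two lemmas do not depend on how the parameters $\mu_k>0$ are chosen.

**Lemma 3.1** *At every iteration, $F_{v^k,\mu_k}(x(k))\le f^*$.*

**Proof.** Let $x^*$ solve $(RCP)$. Since $x^*\notin\operatorname{int}S_k$, (F2) gives $v\in V(S_k^\circ)$ with $\langle v,x^*\rangle\ge1$. Then $\theta_v(x^*)=0$, and Step 1 yields $F_{v^k,\mu_k}(x(k))\le F_{v,\mu_k}(x^*)=f^*$. □

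**Lemma 3.2** *If the algorithm does not stop, then $d(v^k,X^\circ)\to0$.*

**Proof.** All $v^k$ lie in the compact set $S_1^\circ$. So if the assertion fails, some subsequence converges to a point $\bar v\notin X^\circ$. Take $x\in X$ with $\langle\bar v,x\rangle>1$. After shrinking $x$ slightly toward the origin, we also have $p(x)<0$ by (A4). Hence there is $\eta>0$ such that $\omega_k\le\phi(x;v^k)\le-\eta$ for all large $k$ in the subsequence.

For such $k$ we have $\langle v^k,z^k\rangle\ge1+\eta$. Moreover, for all $l>k$ we have $z^k\in S_l$ and so $\langle v^l,z^k\rangle\le1$, whence $\langle\bar v,z^k\rangle\le1$. Therefore $\eta\le\langle v^k-\bar v,z^k\rangle$. The right side tends to zero along the subsequence because $X$ is bounded. This is a contradiction. □

**Remark 3.1** Suppose that the algorithm stops at iteration $k$. By (A4) and convexity, $p<0$ on $\operatorname{int}X$, so $x(k)$ is feasible for $(RCP)$ and $f(x(k))\ge f^*$. Lemma 3.1 then forces $\theta_{v^k}(x(k))=0$ and $f(x(k))=f^*$. Thus $x(k)$ solves both $(SP(v^k))$ and $(RCP)$, and only infinite runs remain to be considered.

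## 4 Existence of an Exact Penalty Parameter

We first put (A5) into the form in which it is used.

**Lemma 4.1** *Let $x\in X\cap Y$ and $v\in X^\circ$ satisfy $\langle v,x\rangle\ge1$. Then some $y$ satisfies $r(y)<0$ and $\langle v,y\rangle>1$.*

**Proof.** We have $\langle v,x\rangle=1$, so $v$ is a nonzero normal vector to $X$ at $x$. Hence $x\in\operatorname{bd}X$ and $p(x)=0$. By (F3), $v$ is a positive multiple of an element of $\partial p(x)$, so (A5) gives $y'\in\operatorname{int}Y$ with $\langle v,y'\rangle\ge1$. For small $\varepsilon>0$, the point $(1+\varepsilon)y'$ lies in $Y$ and in the open halfspace $\langle v,\cdot\rangle>1$. A short step from it toward $x_Y$ gives $y$. □

**Theorem 4.1** *Under (A1)–(A5), there is $\Lambda>0$ such that problems $(SP1(v,\mu))$ and $(SP(v))$ have the same optimal solutions whenever*

$$
\mu\ge\Lambda,\qquad d(v,X^\circ)\le1/\Lambda,\qquad \min(SP1(v,\mu))\le f^* .
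$$

**Proof.** Suppose that no positive integer $i$ can serve as $\Lambda$. By Subsection 3.1, there are then $\rho_i\ge i$, vectors $u^i$ with $d(u^i,X^\circ)\le1/i$, and minimizers $x^i$ of $F_{u^i,\rho_i}$ such that

$$
\theta_i:=\theta_{u^i}(x^i)>0,\qquad f(x^i)+\rho_i\theta_i\le f^*. \tag{1}
$$

By (1), the points $x^i$ lie in a compact level set of $f$, and $\theta_i\le(f^*-f_0)/i\to0$. Passing to a subsequence, we may assume that $x^i\to\bar x$ and $u^i\to\bar u\in X^\circ$. Then $\theta_{\bar u}(\bar x)=0$, that is, $\bar x\in Y$ and $\langle\bar u,\bar x\rangle\ge1$.

If $\bar x\in X$, let $y$ be the point that Lemma 4.1 gives for $\bar x$ and $\bar u$. Otherwise let $y=x_Y$. Choose $\delta>0$ such that $r(y)\le-\delta$ and, if $\bar x\in X$, also $h(y,u^i)\le-\delta$ for large $i$. For large $i$, the number $t_i=\theta_i/\delta$ lies in $(0,1)$, and we put

$$
y^i=(1-t_i)x^i+t_iy .
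$$

Since $r(x^i)\le\theta_i$, convexity gives

$$
r(y^i)\le(1-t_i)\theta_i-t_i\delta\le0, \tag{2}
$$

so $y^i\in Y$. We claim that for large $i$

$$
f(x^i)+\rho_i\theta_i\le f(y^i). \tag{3}
$$

- If $\bar x\in X$, then (2) also holds with $h(\cdot,u^i)$ in place of $r$. Thus $\theta_{u^i}(y^i)=0$, and (3) holds because $x^i$ minimizes $F_{u^i,\rho_i}$.
- If $\bar x\notin X$, then $y^i\notin X$ for large $i$, because $y^i\to\bar x$. Thus $f(y^i)\ge f^*$, and (3) follows from (1).

By (3) and the convexity of $f$,

$$
\rho_i\theta_i\le t_i\bigl(f(y)-f(x^i)\bigr)\le\frac{\theta_i}{\delta}\bigl(f(y)-f_0\bigr).
$$

Dividing by $\theta_i$ gives $\rho_i\le(f(y)-f_0)/\delta$, which contradicts $\rho_i\to\infty$. □

From now on, $\Lambda$ is the constant of Theorem 4.1. It does not depend on $\mu_1$, $B$, $V_1$ or the choices made during a run. We also allow the variant of Algorithm IA-P with $B=1$, in which the penalty parameter is fixed.

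Part (i) of the next theorem, for $B>1$, is [9, Theorem 5.2]. Part (ii) is the assertion announced at the start of [9, Section 5].

**Theorem 4.2** *Assume (A1)–(A5). Consider an infinite run of Algorithm IA-P with the $\ell_1$ penalty ($s=1$), in which either $B>1$ and $\mu_1>0$ is arbitrary, or $B=1$ and $\mu_1\ge\Lambda$. Then there is $\bar k$ such that, for all $k\ge\bar k$:*

*(i) $\theta_{v^k}(x(k))=0$, $\mu_k=\mu_{\bar k}$, and $x(k)$ solves $(SP(v^k))$;*

*(ii) for every $\mu\ge\Lambda$, problems $(SP1(v^k,\mu))$ and $(SP(v^k))$ have the same optimal solutions.*

**Proof.** By Lemma 3.2, there is $k_0$ such that $d(v^k,X^\circ)\le1/\Lambda$ for $k\ge k_0$. By Lemma 3.1 and Theorem 4.1, an iteration $k\ge k_0$ with $\theta_{v^k}(x(k))>0$ must have $\mu_k<\Lambda$. If $B>1$, there are only finitely many such iterations, since each multiplies the parameter by $B$. If $B=1$ and $\mu_1\ge\Lambda$, there are none. Any $\bar k\ge k_0$ beyond all these iterations satisfies (i).

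For $k\ge\bar k$ and $\mu\ge\Lambda$, part (i) and Lemma 3.1 give

$$
\min(SP1(v^k,\mu))\le F_{v^k,\mu}(x(k))=f(x(k))\le f^* .
$$

So (ii) follows from Theorem 4.1. □

This completes the proof of the exact penalty theorem. We now derive two further assertions of [9]. The first is that a fixed, sufficiently large parameter suffices to solve $(RCP)$.

**Corollary 4.1** *In the setting of Theorem 4.2, the sequence $\{x(k)\}$ is bounded and each of its accumulation points solves $(RCP)$.*

**Proof.** Lemma 3.1 gives $f(x(k))\le f^*$, so the sequence is bounded. Let $x(k)\to\bar x$ along a subsequence. By Lemma 3.2, we may also assume that $v^k\to\bar v\in X^\circ$ along it. Theorem 4.2 (i) gives $\bar x\in Y$ and $\langle\bar v,\bar x\rangle\ge1$, and the latter implies $\bar x\notin\operatorname{int}X$. Finally, $f(\bar x)\le f^*$. □

The second is the multiplier bound [9, Theorem 5.1], here in subdifferential form. Up to sign, the dual problem of [9] is to minimize $\min(SP(u))$ over $u\in X^\circ$.

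**Corollary 4.2** *Assume (A1)–(A5). Let $u$ solve the dual problem and let $x$ solve $(SP(u))$. Then there are $\lambda_1,\dots,\lambda_{m+1}\in[0,\Lambda]$ such that*

$$
0\in\partial f(x)+\sum_{j=1}^m\lambda_j\partial r_j(x)-\lambda_{m+1}u,\qquad \lambda_jr_j(x)=0\ \ (j\le m),\qquad \lambda_{m+1}h(x,u)=0 .
$$

**Proof.** Separating an optimal solution $x^*$ of $(RCP)$ from $\operatorname{int}X$ gives $u'\in X^\circ$ with $\langle u',x^*\rangle\ge1$. Hence

$$
\min(SP1(u,\Lambda))\le\min(SP(u))\le\min(SP(u'))\le f^* .
$$

By Theorem 4.1, $x$ minimizes $F_{u,\Lambda}$, so $0\in\partial F_{u,\Lambda}(x)$. For finite convex functions, the subdifferential of a sum is the sum of the subdifferentials. For such a function $c$, the set $\partial(c^+)(x)$ equals $\{0\}$ if $c(x)<0$, and equals $\{tw:0\le t\le1,\ w\in\partial c(x)\}$ if $c(x)=0$ [3, Section VI.4]. Applying these rules to $F_{u,\Lambda}$ gives the assertion. □

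**Remark 4.1** In general one cannot take $\bar k=1$ in Theorem 4.2, however large $\mu_1$ is. In $R^2$, let

$$
f(x)=x_1^2+x_1x_2+x_2^2,\qquad p(x)=\|x\|^2-9,\qquad r(x)=x_1+x_2^2-1,
$$

and $S_1=[-2,1]\times[-2,2]$. Assumptions (A1)–(A4) hold, and the origin minimizes $f$ over $Y$. Every $x\in(\operatorname{bd}X)\cap Y$ has $x_1<0$, so $y=x-(1,0)$ verifies (A5).

A point of $Y\setminus\operatorname{int}S_1$ either equals $(1,0)$, where $f=1$, or has a coordinate of absolute value at least $2$, in which case $f\ge3$. So $\theta_{v^1}(x(1))=0$ would imply $F_{v^1,\mu_1}(x(1))\ge1$. But the vertex $v=(1,0)$ of $S_1^\circ$ gives

$$
F_{v,\mu_1}(1,-t)=1-t+(1+\mu_1)t^2<1
$$

for small $t>0$. Hence $\theta_{v^1}(x(1))>0$ for every $\mu_1>0$. Thus a large initial parameter allows the update to be omitted (Corollary 4.1), but it need not prevent the update from being triggered.

## 5 Conclusion

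Under (A1)–(A5), the eventual exactness of the $\ell_1$ penalty in Algorithm IA-P follows from three observations. The penalized optimal values do not exceed $f^*$. The vectors $v^k$ approach $X^\circ$. Finally, for vectors near $X^\circ$ whose penalized value is at most $f^*$, a step toward a strictly feasible point shows that a large parameter excludes infeasible minimizers. The threshold $\Lambda$ is the same for all runs, although the proof does not give its numerical value.
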